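# Treasure That Stays Buried: What Single Records Do to Hybrid Reduced-Rank Models of Rare Events

Claude

*Autonomous unpublished manuscript*

## Abstract

In medical databases, most patients with a rare event such as a suicide attempt may have only one record, and hence no history to regress on. Yin et al. (2025) proposed hybrid & integrative reduced-rank regression (HiRRR) to use these patients, and supported it with an error bound for linear outcomes. We ask what the estimator does when the outcomes are binary and the target's prevalence $\varepsilon$ is small. We find that the single records then act as a geometric constraint on the coefficients. With common surrogate outcomes and $\varepsilon$ below a threshold, minimizing the criterion sends every risk-factor coefficient of the target to zero, whatever the true effects. If the single records receive relative weight $\varepsilon^{\alpha}$, the limit is infinitely imbalanced logistic regression restricted to an explicit lasso-type polytope of radius $\alpha/(1-\alpha)$. The single-record cases do not enter this limit. We deduce a necessary and sufficient condition for consistency. When the surrogates are also rare, the single records instead force the loading vectors into convex position.

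## 1 Introduction

Electronic health records and claims data are large, yet they contain few instances of the events that clinicians most want to prevent. Many of these instances cannot be used for regression, because the event occurs at the patient's only recorded encounter. In the Connecticut inpatient data studied by Yin et al. (2025), this was true of 1,408 of 1,895 suicide attempt cases.

HiRRR was designed to recover such cases. It models the target together with concurrent surrogate diagnoses through a few latent variables. These are computed from the history for multi-record patients and fitted freely for single-record patients, with loadings shared by both groups. For linear outcomes, Yin et al. bound the loading error as if the sample size were $n+\lambda n_1$. Here $n$ and $n_1$ are the group sizes and $\lambda$ is a tuning weight. That analysis involves neither binary outcomes nor rarity, which leaves a basic question: **as the event becomes rare, what do the single records contribute to its fitted risk model?**

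Earlier work gives reasons for caution but no answer. Free individual scores cause bias (Neyman and Scott, 1948; Ghosh, 1995), although bounded scores permit consistency when the number of outcomes grows (Chen et al., 2019). With a fixed number of outcomes and an unrestricted latent distribution, outcome data alone generically fail to identify the loadings (Cui and Xu, 2026). The single-record part of HiRRR is logistic principal component analysis (Collins et al., 2001). Its fits can diverge (Song et al., 2019), and it can reproduce sparse binary matrices at low rank (Chanpuriya et al., 2020).

The closest work is that of Owen (2007), who found the limit of ordinary logistic regression when the cases are fixed and the number of controls grows. Li et al. (2019) showed that an explicit ridge or lasso penalty can drive the slopes to zero in that limit. HiRRR has no explicit penalty. To our knowledge, its rare event limit has not been studied.

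We determine this limit, using Owen's framework and the classical idea of separation (Albert and Anderson, 1984). For some single-record controls, the surrogates can be fitted perfectly by sending the score to infinity. Any nonzero target loading obstructs this for at least one surrogate pattern. When cases are scarce, the criterion gives up the target's risk factors to remove the obstruction.

Section 2 shows the effect in a small example, and Section 3 sets up the problem. Section 4 states the results, and Section 5 discusses their scope. The technical assumptions and proofs are in the Appendix.

## 2 A Small Example & Exploratory Calculation

Take one feature, one surrogate, rank one, $\lambda=1$ and $n_1=3n$, with target prevalence 5% in both groups. The feature has mean 0 among multi-record controls and mean 1 among multi-record cases. The surrogate is present in 50% of single-record controls and 70% of single-record cases.

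Up to rounding, these figures come from a correctly specified model. In it, $x$ is $N(0,1)$ in controls and $N(1,1)$ in cases, the surrogate has log-odds $x$, and the target has slope 1.

Hold the surrogate model at the truth and fit the target log-odds $-t+cx$. Let $\ell(u)=\log(1+e^{-u})$, and let $\Delta$ be the loss that the target adds, divided by $n$. Put $z=t/(1+|c|)$.

Suppose $c>0$. A single-record control who has the surrogate loses $\ell(l)+\ell(t-cl)$ at score $l$. Since $z$ is a weighted average of $l$ and $t-cl$, this is at least $\ell(z)$. A single-record case without the surrogate loses $\ell(-l)+\ell(cl-t)\ge\ell(-t)/\max(1,c)$. The mirror argument for $c<0$ and Jensen's inequality give, for all $c\neq0$,

$$
\Delta\ \ge\ 0.95\,\ell(t)+0.05\,\ell(|c|-t)+1.425\,\ell(z)+\frac{0.045\,\ell(-t)}{\max(1,|c|)} .
$$

As $c\downarrow0$, $\Delta$ tends to $2.375\,\ell(t)+0.095\,\ell(-t)$. This has minimum $V\approx0.4027$ at $t=\log25$. No nonzero slope does as well:

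- If $z\le1$, then $\Delta\ge1.425\,\ell(1)>0.44$.
- If $z>1$ and $|c|>1$, then $\ell(u)\ge-u$ gives $\Delta\ge1.425\,\ell(z)+0.145z-0.05>0.41$.
- If $z>1$ and $|c|\le1$, the tangents of $\ell$ at $\pm\log25$ give $\Delta-V\ge|c|(1.425z-1.25)/26>0.006|c|$.

The single records therefore move the fitted slope from 1 to 0, although they themselves show a positive association between target and surrogate.

## 3 Rare Event Framework

### 3.1 Setup & Formulation

Outcomes are coded $\pm1$. Outcome $0$ is the target and outcomes $1,\dots,d$ are surrogates. We observe $n$ multi-record patients $(x_i,y_i)$ with $x_i\in\mathbb R^p$, and $n_1$ single-record patients $\tilde y_j$. The dimensions $p,d$ and the rank $r\le\min(p,d)$ are fixed.

Let $m$ and $m_1$ count the cases in the two groups, and put

$$
\varepsilon=m/n,\qquad T=\log(1/\varepsilon),\qquad \omega=\lambda n_1/n .
$$

Thus $\omega$ is the total weight of the single records relative to the other patients.

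Our theorems are deterministic statements about data sets, so $\lambda$ may be chosen from the data. The corollaries use the following *sampling model*, which follows the simulation design of Yin et al. with a vanishing prevalence.

- The features are i.i.d., with an everywhere finite moment generating function and a nonsingular covariance.
- Given $x$, the outcomes are independent with log-odds $\mu_k^*+\beta_k^{*\top}x$. The $\beta_k^*$ are fixed and span an $r$-dimensional space.
- Single records arise in the same way with $x$ discarded, and $n_1\ge n$.
- The target intercept satisfies $\mu_0^*\to-\infty$ and $ne^{\mu_0^*}\to\infty$.

An estimator is *consistent* if the errors of all its intercepts and slopes tend to zero in probability.

### 3.2 Estimation Criterion

Let $B$ have rows $b_0,\dots,b_d\in\mathbb R^r$, let $A\in\mathbb R^{p\times r}$, and write $\beta_k=Ab_k$. With equal entry weights and the free scores minimized out, the linear HiRRR criterion of Yin et al. is

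$$
L(\mu,A,B)=\sum_{i=1}^n\sum_{k=0}^d\ell\big(y_{ik}(\mu_k+\beta_k^\top x_i)\big)+\lambda\sum_{j=1}^{n_1}\varphi(\tilde y_j),
$$

where

$$
\varphi(y)=\inf_{l\in\mathbb R^r}\sum_{k=0}^d\ell\big(y_k(\mu_k+b_k^\top l)\big).
$$

The criterion depends on $(A,B)$ only through $AB^\top$ and the column space of $B$, and enlarging that space cannot increase it. Hence the normalization $B^\top B=I$ does not affect $\inf L$, and we drop it when convenient. The infimum need not be attained. A *HiRRR estimator* is any sequence $(\hat\mu,\hat A,\hat B)$ with $L\le\inf L+o(m)$.

When $b_1,\dots,b_d$ span $\mathbb R^r$, define

$$
\rho=\max\Big\{\sum_{k\in I}|c_k|:\ I\subseteq\{1,\dots,d\},\ (b_k)_{k\in I}\text{ is a basis},\ b_0=\sum_{k\in I}c_kb_k\Big\}.
$$

This norm of $b_0$ measures the target loading in units of the surrogate loadings. It does not depend on the latent coordinates.

## 4 Theoretical & Computational Results

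### 4.1 Collapse of the Risk Factors

Assumptions 1 and 2 in Appendix A.1 involve a constant $K$. They mainly require that the target be rare in both groups and that every surrogate pattern be common among single-record controls. They also require that the features not separate any surrogate. No sampling model is assumed.

**Theorem 4.1 (Non-Asymptotic Collapse).** *There are $\varepsilon_0,\kappa>0$, depending only on $K$ and $d$, with the following property. If Assumptions 1–2 hold, $1/K\le\omega\le K$ and $\varepsilon\le\varepsilon_0$, then for all $(\mu,A,B)$,*

$$
L(\mu,A,B)-\inf L\ \ge\ \kappa\,m\,T\,\min(1,\|\beta_0\|).
$$

On any one such data set, every minimizing sequence has $\beta_0\to0$. The fitted risk becomes the same for all multi-record patients.

### 4.2 The Tuning Path & Consistency

One may hope to avoid the collapse by reducing $\lambda$. Assumption 3 supplies the limits needed to describe what happens:

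- the cumulant generating function $\Lambda$ of the features;
- the mean feature vector $\bar x$ of the multi-record cases;
- the surrogate parameters $(\mu_k^*,\beta_k^*)$, whose slopes span an $r$-dimensional space $S$.

For $\beta\in S$, let $\|\beta\|_S$ be the largest $\ell_1$ norm of its coordinates in a basis chosen from $\beta_1^*,\dots,\beta_d^*$.

**Theorem 4.2 (Hidden Lasso Path).** *Suppose $\varepsilon\to0$, Assumptions 1–3 hold, $\omega\le K$, and $\log(1/\omega)/T\to\alpha\in[0,\infty]$. Put $R=\alpha/(1-\alpha)$ for $\alpha<1$ and $R=\infty$ otherwise. Then every HiRRR estimator satisfies*

$$
\hat\beta_0\ \longrightarrow\ \beta(\alpha)=\arg\min\big\{\Lambda(\beta)-\beta^\top\bar x:\ \beta\in S,\ \|\beta\|_S\le R\big\}.
$$

*If $\alpha>0$, then also $\hat\mu_0+T\to-\Lambda(\beta(\alpha))$, and $(\hat\mu_k,\hat\beta_k)\to(\mu_k^*,\beta_k^*)$ for $k\ge1$.*

The objective is that of Owen (2007). The surrogates contribute the subspace $S$, as they already do at $\lambda=0$. The single records contribute only the radius $R$, which depends on their weight and not on their content. When $d=r$, the constraint is exactly a lasso constraint in the surrogate basis.

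The theorem allows $m$ to stay fixed. The limit then carries the full sampling error of those $m$ cases, and none of it is removed by the single-record cases.

Those cases do carry information. Suppose the features are $N(0,\Sigma)$ in the sampling model. The features of a case are then asymptotically $N(\Sigma\beta_0^*,\Sigma)$. So the limiting prevalence of surrogate $k$ among single-record cases is strictly increasing in $\beta_k^{*\top}\Sigma\beta_0^*$. Given $\Sigma$ and the surrogate parameters, these prevalences determine $\beta_0^*\in S$.

**Corollary 4.3 (Sharp Consistency Threshold).** *In the sampling model, let the surrogate intercepts be fixed, let any $r$ surrogate slopes be linearly independent, and let $\rho^*=\|\beta_0^*\|_S>0$. For any deterministic sequence of weights $\lambda\ge0$, a HiRRR estimator is consistent if and only if*

$$
\liminf\ \frac{\log(1/\omega)}{|\mu_0^*|}\ \ge\ \frac{\rho^*}{1+\rho^*}.
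$$

Consistency thus requires $\lambda n_1\le n\,\varepsilon^{\rho^*/(1+\rho^*)-o(1)}$, in which case $n+\lambda n_1\sim n$. Adding a surrogate can only increase $\rho^*$.

### 4.3 Rare Surrogates

Now let all outcomes have prevalence of order $\varepsilon$, as in Assumption 4. Let $w_k$ be the limiting number of multi-record patients with outcome $k$, divided by $m$. Let $\bar x_k$ be their limiting feature mean.

Write $\mathcal H(B)$ for the convex hull of $0,b_0,\dots,b_d$. Define $Z(\nu,B)=\inf_l\sum_ke^{\nu_k+b_k^\top l}$ if $0$ is interior to $\mathcal H(B)$, and $Z(\nu,B)=0$ otherwise.

**Theorem 4.4 (Convex Position).** *Suppose $r\ge2$, $\varepsilon\to0$, $\omega\to\omega_0\in(0,\infty)$, and Assumption 4 holds. For any HiRRR estimator with $\hat B^\top\hat B=I$, the sequence $(\hat\mu+T\mathbf 1,\hat A,\hat B)$ is bounded. Each limit point minimizes*

$$
\sum_{k=0}^d\Big\{e^{\nu_k+\Lambda(\beta_k)}-w_k(\nu_k+\beta_k^\top\bar x_k)\Big\}+\omega_0Z(\nu,B)
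$$

*over $(\nu,A,B)$ such that $B^\top B=I$ and every $b_k$ lies on the boundary of $\mathcal H(B)$.*

Again the content of the single records is absent from the limit. Replacing them by independent rare coin flips leads to the same problem.

**Corollary 4.5.** *In the sampling model, let the differences $\mu_k^*-\mu_0^*$ be fixed, $r\ge2$ and $\omega\to\omega_0\in(0,\infty)$. A HiRRR estimator is consistent if and only if $0,\beta_0^*,\dots,\beta_d^*$ all lie on the relative boundary of their convex hull.*

For i.i.d. centered Gaussian loadings, the origin is on the boundary with probability $2^{-d}\sum_{j<r}\binom dj$ (Wendel, 1962). At rank 3, this is about $0.09$ for 10 outcomes and below $10^{-6}$ for 30.

### 4.4 Computational Considerations

Blockwise descent need not find a global minimum. The next result requires only that the target intercept be nearly optimal.

**Proposition 4.6.** *Suppose $\lambda>0$, the surrogate loadings span $\mathbb R^r$, and $|\mu_k|\le M$ for $k\ge1$. Suppose every surrogate pattern occurs in at least $N\ge1$ single-record controls. If no change of $\mu_0$ alone lowers $L$ by more than $m$, then, with $\sigma(u)=1/(1+e^{-u})$,*

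$$
\sigma\Big(\frac{\mu_0}{1+\rho}-M\Big)\le\frac{e\,(2+\rho)(m+\lambda m_1)}{\lambda N}.
$$

In the setting of Theorem 4.1, with $M$ and $\rho$ bounded, this gives $e^{\mu_0}=O(\varepsilon^{1+\rho})$. A local solution that keeps its risk factors therefore has baseline odds smaller than the prevalence by a factor $O(\varepsilon^\rho)$.

## 5 Discussion

We have found the rare event limit of binary HiRRR for both common and rare surrogates. In each regime the single records constrain the loadings, and the diagnoses they contain drop out of the limit.

These results concern the linear model with equal entry weights and unrestricted, fully optimized scores. They do not conflict with the linear-outcome theory of Yin et al., where separation cannot occur. Nor do they contradict the reported empirical gains, which came from a sample matched to prevalence $1/6$ and an algorithm stopped at a tolerance. The threshold $\varepsilon_0$ from our proof is conservative and deteriorates quickly with $d$. Section 2 shows that collapse can occur at 5%.

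Several directions remain. First, early stopping, bounded scores and the projection approach of Landgraf and Lee (2020) define different estimators, whose rare event limits are not covered here. Second, the scores could be integrated against the multi-record latent distribution, in the spirit of Pepe and Fleming (1991). This avoids separation but assumes that the two groups are comparable. Third, surrogates of intermediate rarity should connect Theorems 4.2 and 4.4.

# Appendix

## A Proofs

### A.1 Technical Assumptions & Lemmas

**Assumption 1 (Rare Target).** We have $1\le m<n$ and $m_1/n_1\le K\varepsilon$. The feature means of the multi-record cases and of the multi-record controls have norm at most $K$.

**Assumption 2 (Common Surrogates).** Each $s\in\{\pm1\}^d$ is the surrogate pattern of at least $n_1/K$ single-record controls. For $k\ge1$ and all $(\mu,\beta)$,

$$
F_k(\mu,\beta):=n^{-1}\sum_i\ell\big(y_{ik}(\mu+\beta^\top x_i)\big)\ge(|\mu|+\|\beta\|)/K .
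$$

**Assumption 3 (Limits).**

(a) For every $\beta$, $n^{-1}\sum_ie^{\beta^\top x_i}\to e^{\Lambda(\beta)}<\infty$, where $\Lambda$ is the cumulant generating function of a distribution $P$.

(b) The feature mean $\bar x^{(n)}$ of the multi-record cases converges to an interior point $\bar x$ of the convex hull of the support of $P$.

(c) Each $F_k$ converges pointwise to a finite function with unique minimizer $(\mu_k^*,\beta_k^*)$. The vectors $\beta_1^*,\dots,\beta_d^*$ span an $r$-dimensional space $S$, and any $r$ of them are linearly independent.

**Assumption 4 (Rare Surrogates).** Assumption 3(a) holds. For each $k\ge0$, the limits $w_k\in(0,\infty)$ and $\bar x_k$ exist, with $\bar x_k$ interior as in 3(b). The fraction of single records whose only positive outcome is $k$ lies in $[\varepsilon/K,K\varepsilon]$. The fraction with two or more positive outcomes is $o(\varepsilon/T)$.

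The function $\ell$ is convex, decreasing and 1-Lipschitz, with $-u\le\ell(u)\le\min(e^{-u},|u|+1)$. We call $u_k=y_k(\mu_k+b_k^\top l)$ the *margins* at score $l$. Let $\psi(s)$ be the analogue of $\varphi$ with the target deleted, so that $\varphi(y_0,s)\ge\psi(s)$. Write $L/n=F+\Delta$, where $nF$ is the criterion with the target deleted and $\Delta\ge0$.

A pattern $s$ is *separable* if some $v$ has $s_kb_k^\top v>0$ for all nonzero surrogate rows. A record $(y_0,s)$ is *tied* if $-y_0b_0$ is a nonnegative combination of $s_1b_1,\dots,s_db_d$.

**Lemma A.1 (Forced Error).** *Let $b_0=\sum_{k\in I}c_kb_k$, where $I$ indexes linearly independent surrogate rows and may be empty. Put*

$$
\bar u=\frac{-\mu_0+\sum_{k\in I}c_k\mu_k}{1+\sum_{k\in I}|c_k|}.
$$

*There is a separable $s^\circ$ such that $(-1,s^\circ)$ is tied and, at every score, some margin $u_k$ with $k\in I\cup\{0\}$ is at most $\bar u$. Moreover, $\varphi(-1,s^\circ)-\psi(s^\circ)\ge\ell(\bar u)$.*

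*Proof.* The set of $v$ with $c_kb_k^\top v>0$ whenever $c_k\ne0$ is open and nonempty. Choose $v$ in it that is orthogonal to no nonzero surrogate row. Let $s_k^\circ=\operatorname{sign}(b_k^\top v)$, with $s_k^\circ=1$ on zero rows.

Then $b_0=\sum|c_k|s_k^\circ b_k$, so the record is tied. Also $u_0+\sum|c_k|u_k=-\mu_0+\sum c_k\mu_k$ for every $l$, which gives the margin bound. Sending $l$ to infinity along $v$ shows that $\psi(s^\circ)$ is just the constant loss of the zero rows. The last claim follows. ∎

**Lemma A.2.** *Suppose the surrogate rows span $\mathbb R^r$ and $|\mu_k|\le M$ for $k\ge1$.*

*(a) If $s$ is separable, some $v$ has $b_0^\top v\le\rho$ and $s_kb_k^\top v\ge1$ for all nonzero surrogate rows.*

*(b) If $(y_0,s)$ is not tied, then $\varphi(y_0,s)=\psi(s)$.*

*(c) If $(y_0,s)$ is tied and $D\ge d(M+1)+M$, then*

$$
\varphi(y_0,s)-\psi(s)\ge\ell(y_0\mu_0+\rho D)/\max(1,\rho).
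$$

*Proof.* Any linearly independent set of surrogate rows extends to a basis. So a representation of $\pm b_0$ on such a set has $\ell_1$ norm at most $\rho$.

(a) Minimize $b_0^\top v$ subject to $s_kb_k^\top v\ge1$ for the nonzero rows. This program is feasible, and we are done if it is unbounded. Otherwise its value is $\max\{\sum c_k:c\ge0,\ \sum c_ks_kb_k=b_0\}$ by duality, with sums over the nonzero rows. The maximum is attained on a linearly independent support, so it is at most $\rho$.

(b) Farkas' lemma gives $v$ with $y_0b_0^\top v>0$ and all $s_kb_k^\top v\ge0$. Moving along $v$ sends the target loss to zero and raises no surrogate loss.

(c) By Carathéodory's theorem, $-y_0b_0=\sum c_ks_kb_k$ with $c\ge0$ and $\sum c_k\le\rho$. Let the surrogate loss at $l$ be $\psi(s)+h$, where $h\ge0$. For $k\ge1$ we have $-u_k\le\psi(s)+h\le d(M+1)+h$. Hence

$$
y_0b_0^\top l=\sum c_k(s_k\mu_k-u_k)\le\rho(D+h).
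$$

The total loss therefore exceeds $\psi(s)$ by at least

$$
h+\ell(y_0\mu_0+\rho D+\rho h)\ \ge\ h+\frac{\ell(y_0\mu_0+\rho D)-\rho h}{\max(1,\rho)}\ \ge\ \frac{\ell(y_0\mu_0+\rho D)}{\max(1,\rho)}.\qquad∎
$$

We also use the fact that finite convex functions converging pointwise to a finite limit converge locally uniformly (Rockafellar, 1970, Theorem 10.8). If the limit has a unique minimizer, it follows that near-minimizers converge to it. The functions are then also eventually bounded below by $c\|\cdot\|-C$ for some $c>0$, which we call *uniform coercivity*.

### A.2 Proof of Theorem 4.1

Constants $C$ depend only on $K$ and $d$, and $\varepsilon$ is small in terms of them. We may assume $L-\inf L\le mT$, since otherwise there is nothing to prove.

Comparison with zero intercepts and slopes gives $L/n\le(1+K)(d+1)\log2+1$. By Assumption 2, $|\mu_k|+\|\beta_k\|\le M$ for $k\ge1$, where $M=M(K,d)$. Put $D=d(M+1)+M+KM$.

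**The surrogate rows span $\mathbb R^r$.** Suppose not. The column space $W\subset\mathbb R^d$ of the surrogate block then has dimension less than $r\le d$. So some surrogate row $b_k$ is a combination of linearly independent other surrogate rows.

Apply Lemma A.1 to the surrogates alone, with $k$ in the role of the target. It gives a pattern whose loss falls by at least $\ell(M)$ when outcome $k$ is deleted. Replacing $W$ by $W+\mathbb Re_k$ has exactly this effect on the single records, and it allows the same surrogate intercepts and slopes. Thus $F$ falls by at least $\ell(M)/K^2$.

Taking also $b_0=0$ and $\mu_0=-T$ gives $\Delta\le C\varepsilon T$. For small $\varepsilon$, this contradicts $L-\inf L\le mT$. Hence $\rho$ is defined, and $\|\beta_0\|\le\rho M$.

**Bounding the infimum.** Put

$$
a=\frac{n-m+\lambda\,\#\{\text{tied single-record controls}\}}n,\qquad
w=\frac{m+\lambda\,\#\{\text{tied single-record cases}\}}n .
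$$

Then $1/2\le a\le1+K$ and $\varepsilon\le w\le(1+K^2)\varepsilon$. Let $t^*=\log(a/w)$, so that $|t^*-T|\le C$.

Replace $(\mu_0,b_0)$ by $(-t^*,\delta b_0)$ and let $\delta\downarrow0$. The set of tied records does not change, and the other single records add nothing by Lemma A.2(b). For a tied record, fixing a nearly optimal score for $\psi$ gives $\limsup(\varphi-\psi)\le\ell(-y_0t^*)$. Therefore

$$
\frac{L-\inf L}{n}\ge\Delta-V,\qquad V:=a\,\ell(t^*)+w\,\ell(-t^*)\le w(t^*+2). \tag{1}
$$

In particular, $\Delta\le C\varepsilon T$.

**Bounding $\Delta$.** Put $\tau=-\mu_0+\rho D$ and $z=\tau/(1+\rho)$. By Jensen's inequality and Assumption 1, the mean target loss is at least $\ell(\tau)$ among multi-record controls. It is at least $\ell(2\rho D-\tau)$ among multi-record cases. By Lemma A.2(c), tied single records add at least the same amounts divided by $\max(1,\rho)$.

Apply Lemma A.1 to a basis attaining $\rho$. The controls with pattern $s^\circ$ are tied, and each adds at least $\ell(z)$. Their contribution $a^\circ$ to the weight $a$ is at least $K^{-2}$. Thus $\ell(z)\le C\varepsilon T$, which gives

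$$
z\ge T-2\log T. \tag{2}
$$

*Case $\rho>1$.* We have $\ell(2\rho D-\tau)\ge(1+\rho)(z-2D)$. So the multi-record cases add at least $2\varepsilon(z-2D)$ to $\Delta$. The tied single-record cases add at least $(w-\varepsilon)(z-2D)$. By (1) and (2),

$$
\Delta-V\ge\varepsilon T-C\varepsilon\log T\ge\varepsilon T/2 .
$$

*Case $\rho\le1$.* Here

$$
\Delta\ge(a-a^\circ)\ell(\tau)+a^\circ\ell(z)+w\,\ell(2\rho D-\tau).
$$

Let $\pi=w/(a+w)$. Convexity gives

$$
\ell(u)\ge\ell(t^*)-\pi(u-t^*),\qquad \ell(-u)\ge\ell(-t^*)+(1-\pi)(u-t^*).
$$

Using $a\pi=w(1-\pi)$, $\tau-z=\rho z$ and (2), we obtain

$$
\Delta-V\ge\pi\rho\,(a^\circ z-2Da)\ge\varepsilon T\rho/C .
$$

Together with (1) and $\|\beta_0\|\le\rho M$, the two cases prove the theorem. ∎

### A.3 Proof of Theorem 4.2

We argue along subsequences. If $\omega$ is bounded away from zero, then $\alpha=0$ and Theorem 4.1 applies with a larger $K$. So assume $\omega\to0$.

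**The surrogates.** Compare the estimator with the parameters $(\mu_k^*,\beta_k^*)_{k\ge1}$, $b_0=0$ and $\mu_0=-T$. This gives

$$
\sum_{k\ge1}F_k(\hat\mu_k,\hat\beta_k)\le\sum_{k\ge1}F_k(\mu_k^*,\beta_k^*)+O(\omega+\varepsilon T).
$$

Hence $(\hat\mu_k,\hat\beta_k)\to(\mu_k^*,\beta_k^*)$ for $k\ge1$. Let $M$ bound these intercepts.

For large $n$, choose latent coordinates with $\hat b_k=e_k$ for $1\le k\le r$. Then $\hat A\to A^*=(\beta_1^*,\dots,\beta_r^*)$ and $\hat b_k\to b_k^*$ for $k\ge1$. Any $r$ of the $b_k^*$ are linearly independent. The norm $\rho_n(b)$ defined by the fitted surrogate rows converges locally uniformly to $\|A^*b\|_S$.

**The target problem.** Hold $\hat A$ and the fitted surrogate parameters fixed, and write $\mu_0=\nu-T$ and $b_0=b$. Then

$$
\Delta/\varepsilon=T+G_n(\nu,\hat Ab)+\Pi_n(\nu,b).
$$

Here $\Pi_n\ge0$ is $\lambda/m$ times the sum of $\varphi-\psi$ over the single records, and

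$$
G_n(\nu,\beta)=\frac1m\sum_{i=1}^n\log\big(1+\varepsilon e^{\nu+\beta^\top x_i}\big)-\nu-\beta^\top\bar x^{(n)} .
$$

The estimator minimizes $G_n+\Pi_n$ up to $o(1)$. Since $u-u^2/2\le\log(1+u)\le u$ for $u\ge0$, Assumption 3 gives

$$
G_n(\nu,\beta)\to G(\nu,\beta)=e^{\nu+\Lambda(\beta)}-\nu-\beta^\top\bar x .
$$

For fixed $\beta$, the minimum of $G$ is $1+\Lambda(\beta)-\beta^\top\bar x$, attained at $\nu=-\Lambda(\beta)$. This function of $\beta$ is strictly convex and coercive because $\bar x$ is interior. So the convex functions $G_n$ are uniformly coercive.

**The penalty vanishes inside the polytope.** Let $\alpha>0$, and fix $(\nu,b)$ with $\varrho=\|A^*b\|_S<R$. Taking $l=0$ shows that the single-record cases contribute at most $K\omega(T+C)=o(1)$ to $\Pi_n$. For a control with pattern $s$ there are two possibilities.

First suppose $s$ is separable for the $b_k^*$. It is then eventually separable for the $\hat b_k$. Take $v$ from Lemma A.2(a) and $l=(T-\nu)v/(1+\rho_n(b))$. All margins are at least $(T-\nu)/(1+\rho_n(b))-M$. Hence $\varphi\le\varepsilon^{1/(1+\varrho)+o(1)}$.

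Now suppose $s$ is not separable for the $b_k^*$. Then only $v=0$ satisfies $s_kb_k^{*\top}v\ge0$ for all $k$. Indeed, a nonzero solution is orthogonal to at most $r-1$ rows, which are independent, so a perturbation would make every inequality strict. The surrogate loss is therefore uniformly coercive in $l$. Its minimizers are bounded, and $\varphi-\psi=O(\varepsilon)$.

Since $\varrho/(1+\varrho)<\alpha$, we conclude that

$$
\Pi_n(\nu,b)\le\omega\,\varepsilon^{-\varrho/(1+\varrho)+o(1)}+o(1)\to0. \tag{3}
$$

**The estimator approaches the polytope.** For any $\alpha$, we have $\Pi_n(0,0)\le\omega+K\omega(T+1)$. This is $o(T)$, and it is $o(1)$ if $\alpha>0$. By uniform coercivity, $\hat\nu=o(T)$ and eventually $\Pi_n(\hat\nu,\hat b_0)\le T$. If $\alpha>0$, then $(\hat\nu,\hat\beta_0)$ is also bounded.

Let $\hat\rho=\rho_n(\hat b_0)$. Lemma A.1 gives

$$
\frac{\omega}{K\varepsilon}\,\ell\Big(\frac{T-\hat\nu}{1+\hat\rho}+M\Big)\le T .
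$$

For $\alpha<1$, this forces $(T-\hat\nu)/(1+\hat\rho)\ge(1-\alpha-o(1))T$. Thus $\limsup\hat\rho\le R$.

If $\alpha=0$, then $\hat\rho\to0$ and so $\hat\beta_0\to0$. If $\alpha>0$, every limit point of $(\hat\nu,\hat\beta_0)$ is feasible. By (3), its value of $G$ is at most that of every strictly feasible point, and by continuity at most that of every feasible point. It therefore equals $(-\Lambda(\beta(\alpha)),\beta(\alpha))$. ∎

### A.4 Proofs of Proposition 4.6 & Corollary 4.3

**Proposition 4.6.** Take $s^\circ$ from Lemma A.1 for a basis attaining $\rho$, and take $v$ from Lemma A.2(a). Lower $\mu_0$ by $1+\rho$.

For the record $(-1,s^\circ)$, also replace any score $l$ by $l+v$. The target margin and the margins of all nonzero surrogate rows rise by at least 1. One of them was at most $u'=M-\mu_0/(1+\rho)$. Since $\ell(u)-\ell(u+1)\ge\sigma(-u)/e$, the loss $\varphi(-1,s^\circ)$ falls by at least $\sigma(-u')/e$.

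No other control's loss rises, and each case's loss rises by at most $1+\rho$. Hence

$$
\lambda N\sigma(-u')/e\le(1+\rho)(m+\lambda m_1)+m,
$$

which implies the claim. ∎

**Corollary 4.3.** By the law of large numbers, every subsequence has a further subsequence along which Assumptions 1–3 eventually hold almost surely, for a large enough $K$. The coercivity in Assumption 2 follows from $\ell(u)\ge\max(-u,0)$ and the uniform law on the unit sphere. The limits are

$$
\bar x=\nabla\Lambda(\beta_0^*),\qquad T+\mu_0^*\to-\Lambda(\beta_0^*).
$$

Put $\alpha^*=\rho^*/(1+\rho^*)$. If the stated condition holds, then $\omega\to0$ and every subsequential value of $\alpha$ has $R\ge\rho^*$. The unconstrained minimizer $\beta_0^*$ is then feasible, and Theorem 4.2 gives consistency.

Otherwise, $\omega\ge\varepsilon^{\alpha'}$ along a subsequence, for some $\alpha'\in(0,\alpha^*)$. Consistency would give $\hat\rho\to\rho^*$, bounded surrogate intercepts and $\hat\mu_0=-T+O(1)$. Apply Proposition 4.6 with $N=n_1/K$. Its left side would be $\varepsilon^{1-\alpha^*+o(1)}$, while its right side is $O(\varepsilon/\omega+\varepsilon)=O(\varepsilon^{1-\alpha'})$. This is a contradiction. ∎

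### A.5 Proofs of Theorem 4.4 & Corollary 4.5

Write $\mu=\nu-T\mathbf 1$. As in Section A.3, up to a parameter-free term,

$$
L/m=\sum_kG_{k,n}(\nu_k,\beta_k)+\Phi_n(\nu,B),\qquad \Phi_n=\frac\lambda m\sum_j\varphi(\tilde y_j)\ge0 .
$$

The $G_{k,n}$ are uniformly coercive and converge locally uniformly to the summands in the theorem.

**Upper bound.** Call a full-rank $B$ *strict* if the following hold:

- the points $0,b_0,\dots,b_d$ are distinct;
- each $b_k$ is a vertex of $\mathcal H(B)$;
- the origin is either a vertex or an interior point.

Fix $\nu$ and a strict $B$. For each $k$, some $v$ has $b_k^\top v>1>b_j^\top v$ for all $j\ne k$. The score $Tv$ shows that $\varphi\to0$ for the record whose only positive outcome is $k$. Records with several positive outcomes have $\varphi=O(T)$ and contribute $o(1)$ to $\Phi_n$. The all-negative record has

$$
\varphi/\varepsilon\le\inf_l\sum_ke^{\nu_k+b_k^\top l}=Z(\nu,B).
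$$

Thus $\limsup\Phi_n\le\omega_0Z$.

Strict matrices exist, for example with rows on a sphere through the origin. Comparison with one of them shows that $\hat\nu$, $\hat A\hat B^\top$ and $\Phi_n(\hat\nu,\hat B)$ are bounded. So is $\hat A=(\hat A\hat B^\top)\hat B$.

**Approximation.** Let $B$ be feasible in the theorem, and approximate $\mathcal H(B)$ by strictly convex bodies. Move those of $0,b_0,\dots,b_d$ that lie on its boundary to distinct nearby boundary points of these bodies. This is possible because $r\ge2$. If the origin was moved, translate all points to bring it back.

We obtain strict matrices $B'\to B$. If the origin was on the boundary, then $Z(\nu,B')=0=Z(\nu,B)$. If it was interior, it remains so, and $Z(\nu,B')\to Z(\nu,B)$ because the minimizing scores are bounded. Hence the limit superior of the optimal values is at most the infimum of the limiting problem.

**Lower bound.** Let $(\hat\nu,\hat A,\hat B)\to(\nu,A,B)$ along a subsequence. Suppose some $b_k$ is interior to $\mathcal H(B)$. It is then interior to the hull of the origin and the other rows. So for some $\delta>0$ and all large $n$,

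$$
\hat b_k=\sum_{j\ne k}c_j\hat b_j,\qquad c_j\ge0,\qquad\sum_{j\ne k} c_j\le1-\delta .
$$

For the record whose only positive outcome is $k$, every score gives

$$
u_k+\sum_{j\ne k}c_ju_j=\hat\mu_k-\sum_{j\ne k}c_j\hat\mu_j\le-\delta T+C .
$$

Its loss is therefore at least $\delta T-C$, so $\Phi_n\to\infty$. This contradiction shows that $B$ is feasible.

If the origin is interior to $\mathcal H(B)$, any score giving the all-negative record a loss $O(\varepsilon)$ is bounded. So $\varphi/\varepsilon\to Z(\nu,B)$ for that record, whose frequency tends to one. Otherwise $Z=0$. In both cases $\liminf\Phi_n\ge\omega_0Z$. Together with the upper bound, this proves Theorem 4.4. ∎

**Corollary 4.5.** Assumption 4 holds along almost surely convergent subsequences, since records with several positive outcomes have frequency $O_P(\varepsilon^2)$. The sum over $k$ in the limiting problem is uniquely minimized at the true slopes and the true limiting values of $\mu_k^*+T$. The true slopes determine $B$ up to an invertible linear map, which preserves boundary and interior points.

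If all the points lie on the boundary, the truth is feasible and has $Z=0$. It is then the unique solution in intercepts and slopes. If some $\beta_k^*$ is interior, the truth is infeasible. If only the origin is interior, then $Z>0$ at the truth. Lowering every $\nu_k$ by a small $h$ reduces $Z$ by order $h$ and raises the sum by $O(h^2)$, so the truth is not a solution. ∎
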